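\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\newcommand{\Locate}{\textnormal{\textsc{Locate}}}
\newcommand{\Repair}{\textnormal{\textsc{Repair}}}

\title{The Optimal Overhead of Multi-Fidelity Best-Arm Identification\\ for Any Number of Arms}
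\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-fidelity best-arm identification, each of $K$ arms can be sampled at $M$ fidelities that trade bias against cost. On a fixed instance, the optimal expected cost is known to be $(1+o(1))C^*\log(1/\delta)$ as the risk $\delta$ vanishes. What must be paid at a given risk was left open. We answer this question for Gaussian rewards. Our algorithm has expected cost at most $C^*(\log(1/\delta)+O(\Psi))$ on all instances with gaps at most one. The overhead $\Psi$ is an explicit function of $\delta$, the sampling costs and $\log\log C^*$, so the number of arms enters only through $C^*$. We prove a matching worst-case lower bound for every $K$ and every sequence of costs whose extremes differ by a factor of at least two. For costs that double with the fidelity, $\Psi$ has order $\sqrt{M\log(1/\delta)}+M+\log\log C^*$. For linear costs, it grows only like $\sqrt M$. We also show that the cost can scale with $KM$ at moderate confidence while $C^*$ scales with $K$, which answers a question of Poiani et al.\ (2024).
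\end{abstract}

\section{Introduction}

In best-arm identification (BAI), a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$ \cite{evendar06,garivier16}. When accurate samples are expensive, cheaper and biased ones are often available. The multi-fidelity model \cite{kandasamy16,poiani22} captures this: each arm has $M$ fidelities, each with a known cost and a known bound on its bias. The learner is judged by the total cost that it pays.

Poiani, Degenne, Kaufmann, Metelli and Restelli \cite{poiani24} found the first-order complexity of this problem. They proved the lower bound $C^*(\bmu)\log(1/(2.4\delta))$ for an explicit constant $C^*(\bmu)$. Their main theorem states that the cost $c_\tau$ of their algorithm MF-GRAD satisfies
\begin{equation}\label{eq:source}
\limsup_{\delta\to0}\frac{\E_{\bmu}[c_\tau]}{\log(1/\delta)}\le C^*(\bmu).
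\end{equation}
The constant $C^*(\bmu)$ describes an oracle that knows which fidelities are worth using, and the limit in \eqref{eq:source} hides the cost of finding them. The conclusion of \cite{poiani24} asks for guarantees at moderate confidence. It also asks whether a worst-case scaling in $KM$ appears there. We settle both questions for Gaussian rewards.

\paragraph{Contributions and organization of the paper}
Let $\lambda_1<\dots<\lambda_M$ be the costs. Set $L=\log(1/\delta)$, $\rho_w=\lambda_M/\lambda_w$ and $\ell(T)=\log\log(e^e+T/\lambda_1)$. Our results are expressed through
\begin{equation}\label{eq:psi}
\Psi(\delta,T)\coloneqq\sqrt L+\ell(T)+\max_{w\in[M]}\min\Big\{\sqrt{wL}+w,\ (\rho_w-1)\big(L+\ell(T)\big)\Big\}.
\end{equation}
The two terms in the minimum are the price of searching among the $w$ cheapest fidelities and the price of replacing fidelity $w$ by fidelity $M$.

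Section~\ref{sec:back} recalls the setting. Section~\ref{sec:lb} shows that every algorithm exceeds the lower bound of \cite{poiani24} by $\Omega(C^*\Psi)$ on some instance (Theorem~\ref{th:lb}), and it exhibits the $KM$ scaling (Proposition~\ref{prop:KM}). Section~\ref{sec:algo} contains our main result, which replaces \eqref{eq:source} by the bound
\[
\E_{\bmu}[c_\tau]\le C^*(\bmu)\Big(\log(1/\delta)+O\big(\Psi(\delta,C^*(\bmu))\big)\Big).
\]
It holds on every instance, and the hidden constant is universal when the gaps are at most one (Theorem~\ref{th:main}). The main difficulty is to keep the leading constant equal to one while learning an allocation of dimension $KM$, and yet to pay no factor of $K$, or even $\log K$, in the remainder.

\paragraph{Additional related works}
Earlier multi-fidelity BAI algorithms \cite{poiani22,wang23} need extra assumptions or side information and do not attain $C^*$; see the discussion in \cite{poiani24}. Recent multi-fidelity work concerns other problems, such as regret with improving proxies \cite{lu26} and minimax trees \cite{chenchen26}. First-order optimal methods exist for cost-aware BAI \cite{kanarios24}, for testing with several data sources \cite{sandoval26}, and for general identification tasks \cite{degenne26}. For unit costs, asymptotically optimal algorithms have finite-confidence analyses \cite{degenne19,poiani25}. Their remainders are polynomial in the number of distributions, which is $KM$ here.

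The gap between moderate and high confidence was highlighted in \cite{simchowitz17}. For one fidelity, the instance-wise complexity is now known up to constant factors through the gap entropy \cite{chen17,aronow26,yao26}. For $M=1$, those bounds have a finer iterated-logarithmic term than ours, but they do not have the sharp leading constant.

\section{Background}\label{sec:back}

There are $K\ge2$ arms, known costs $0<\lambda_1<\dots<\lambda_M$, and known precisions $\xi_1>\dots>\xi_M=0$. Pulling arm $a$ at fidelity $m$ costs $\lambda_m$ and returns an independent sample from $\mathcal N(\mu_{a,m},1)$. The means satisfy $|\mu_{a,m}-\mu_{a,M}|\le\xi_m$. We write $\cM^*$ for the set of such models in which $\mu_{a,M}$ has a unique maximizer $\star$.

An algorithm chooses its pulls adaptively, stops at a time $\tau$, and recommends an arm $\hat a$. It is \emph{$\delta$-correct} if $\Prob_{\bmu}(\tau<\infty,\hat a\ne\star)\le\delta$ for all $\bmu\in\cM^*$. The cost spent on $(a,m)$ up to time $t$ is $C_{a,m}(t)$. We set $C_{a,m}=C_{a,m}(\tau)$ and $c_\tau=\sum_{a,m}C_{a,m}$.

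For an orientation $o\in\{+,-\}$, identified with $\pm1$, a threshold $\eta\in\mathbb R$ and a vector $\bm n\in\mathbb R_+^{K\times M}$, define
\[
g^o_{a,m}(\eta)\coloneqq\big(o(\mu_{a,m}-\eta)-\xi_m\big)_+,\qquad
I_a^o(\bm n,\eta)\coloneqq\frac12\sum_m n_{a,m}\,g^o_{a,m}(\eta)^2 .
\]
The \emph{margin} $g^+_{a,m}(\eta)$ measures how clearly fidelity $m$ shows that arm $a$ lies above $\eta$, and $g^-_{a,m}(\eta)$ how clearly it shows that the arm lies below. The fidelity constraints give $g^o_{a,m}\le g^o_{a,M}$. By homogeneity, the constant of \cite[Theorem 3.1 and Corollary C.2]{poiani24} can be written as
\begin{equation}\label{eq:Cstar}
C^*(\bmu)=\min\Big\{\sum_{a,m}\lambda_mn_{a,m}:\ \bm n\ge0,\ \ I^+_\star(\bm n,\eta)+I^-_a(\bm n,\eta)\ge1\ \ \forall a\ne\star,\ \forall\eta\in\mathbb R\Big\}.
\end{equation}
The proof of that theorem shows that every $\delta$-correct algorithm has $\E_{\bmu}[c_\tau]\ge\kappa\,C^*(\bmu)$. Here $\kappa\coloneqq\mathrm{kl}(\delta,1-\delta)$, and $\mathrm{kl}$ is the binary relative entropy.

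\paragraph{Additional notation}
We assume $\delta\le1/e$, and recall that $L-1\le\kappa\le(1-2\delta)L$. The largest gap is $D=\mu_{\star,M}-\min_a\mu_{a,M}$, and $\chi=\max\{1,D^2\}$. We set $\cM(T)=\{\bmu\in\cM^*:D\le1,\ C^*(\bmu)\le T\}$, and $\bar\xi=\min\{\xi_{M-1},1/4\}$ when $M\ge2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only. Appendix~\ref{app:table} lists the main symbols.

\section{On the overhead of multi-fidelity best-arm identification}\label{sec:lb}

This section presents our lower bounds and a structural property of \eqref{eq:Cstar} on which the algorithm rests. The proofs are in Appendix~\ref{app:lb}.

\subsection{Lower bound on the overhead}

\begin{theorem}\label{th:lb}
There is a universal constant $c_1>0$ with the following property. Let $K\ge2$, $\lambda_M\ge2\lambda_1$, $\delta\le0.01$ and $T\ge T_0\coloneqq\lambda_1(10^8KL\rho_1/\bar\xi^2)^2$. Then every $\delta$-correct algorithm satisfies
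\[
\sup_{\bmu\in\cM(T)}\frac{\E_{\bmu}[c_\tau]}{C^*(\bmu)}\ \ge\ \kappa+c_1\Psi(\delta,T).
\]
\end{theorem}

Since $T_0$ is polynomial in the parameters and $T$ enters $\Psi$ through an iterated logarithm, the condition on $T$ is mild. We always have $\Psi\lesssim\sqrt{ML}+M+\ell(T)$, but the true order depends on the costs.
\begin{itemize}
\item If $\lambda_{m+1}\ge2\lambda_m$ for all $m$, taking $w=\lfloor M/2\rfloor$ gives $\Psi\asymp\sqrt{ML}+M+\ell(T)$.
\item If $\lambda_m=m$ and $M\ge4(L+\ell(T))$, balancing the two terms in \eqref{eq:psi} gives $\Psi\asymp\sqrt{M(L+\ell(T))}$.
\end{itemize}

The next result shows that the search for a useful fidelity may have to be repeated for every arm.

\begin{proposition}\label{prop:KM}
Let $\delta\le0.01$, $1\le w<M$ and $0<\theta\le\bar\xi/\sqrt{\lambda_M}$. For every $\delta$-correct algorithm there is $\bmu\in\cM^*$ with $D\le1$ such that
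\[
C^*(\bmu)\le\frac{8K}{\theta^2}\qquad\text{and}\qquad\E_{\bmu}[c_\tau]\ge\frac{(K-1)\min\{w,\rho_wL\}}{20\,\theta^2}.
\]
\end{proposition}

\paragraph{Comparison to previous work}
For doubling costs and $w=\lfloor M/2\rfloor$, Proposition~\ref{prop:KM} gives a cost $\Omega(KM/\theta^2)$. On the same instances, the bound of \cite{poiani24} is $O(KL/\theta^2)$. The $KM$ scaling asked about there does therefore occur. Theorem~\ref{th:lb} also adds to that bound when $L$ is much larger than $M$, because nearly tied fidelities force an excess of order $C^*\sqrt{ML}$.

\subsection{A common threshold for all the arms}

Let $q^o_a(\eta)\coloneqq\min_m2\lambda_m/g^o_{a,m}(\eta)^2\in(0,\infty]$. This is the cost of one unit of evidence that arm $a$ lies on side $o$ of $\eta$. Similar ratios appear in \cite{poiani22,wang23}. For every $\eta$,
\begin{equation}\label{eq:threshold}
C^*(\bmu)\le q^+_\star(\eta)+\sum_{a\ne\star}q^-_a(\eta).
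\end{equation}
Indeed, put $n_{a,m}=2/g^o_{a,m}(\eta)^2$ on a minimizing fidelity of each arm. Then $I^+_\star\ge1$ to the left of $\eta$ and $I^-_a\ge1$ to its right, so $\bm n$ is feasible in \eqref{eq:Cstar}.

Conversely, consider the threshold that an optimal allocation certifies from the samples of the best arm alone. At this threshold, \eqref{eq:threshold} is tight within a factor of five.

\begin{lemma}\label{lem:pivot}
Let $\bmu\in\cM^*$, let $\bm n^*$ attain the minimum in \eqref{eq:Cstar}, and set $p_\star=C^*$. There are $\eta_0\in(\max_{a\ne\star}\mu_{a,M},\mu_{\star,M})$ and positive numbers $(p_a)_{a\ne\star}$ with sum $C^*$ such that:
\begin{enumerate}
\item[(i)] $I^+_\star(\bm n^*,\eta_0)=1$ and $q^+_\star(\eta_0)\le C^*$;
\item[(ii)] $\sum_m\lambda_mn^*_{a,m}\le p_a\le q^-_a(\eta_0)\le4p_a$ for all $a\ne\star$;
\item[(iii)] for all $a\in[K]$, if $n^*_{a,m}>0$ then $\lambda_m\le D^2p_a/2$.
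\end{enumerate}
\end{lemma}

Hence it costs the oracle nothing to require that the best arm clear a threshold $\hat\eta\le\eta_0$ on its own. Once it has done so, a lack of evidence against a suboptimal arm can be made up by sampling that arm only. This is how we avoid a union bound over the arms.

\section{The locate, allocate and repair algorithm}\label{sec:algo}

Algorithm~\ref{alg}, which we call MF-LAR, first finds a candidate and a rough price for each arm. It then spends most of its budget through an optimistic version of \eqref{eq:Cstar}. Finally, it completes the missing evidence arm by arm. The proofs are in Appendix~\ref{app:algo}.

For a parameter $\varepsilon\in(0,1/200]$, let $\Gamma=M/\varepsilon$. We define the \emph{price}
\[
H^o_a(\eta)\coloneqq\min_m\lambda_m\max\big\{\varepsilon,\ 2/g^o_{a,m}(\eta)^2\big\},
\]
a version of $q_a^o$ that accounts for rounding. It is finite exactly when $o(\mu_{a,M}-\eta)>0$. The function $H_a^+$ is non-decreasing and $H_a^-$ is non-increasing. Every call to a subroutine uses fresh samples. The basic subroutine returns a confidence bound whose price is comparable to a given \emph{level} $h$.

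\begin{lemma}\label{lem:probe}
There are a universal constant $c_0$ and a procedure $\Probe^o(a,h,\gamma)$, defined for $h\ge\varepsilon\lambda_1$ and $\gamma\ge0$, that costs at most $c_0h(\Gamma+\gamma)$ and returns $U\in\mathbb R$ such that:
\begin{enumerate}
\item[(V)] $\Prob(H^o_a(U)>16h)\le e^{-\gamma}$;
\item[(T)] $\Prob(o(U-\eta)<0)\le\varepsilon$ for every fixed $\eta$ with $H^o_a(\eta)\le h$.
\end{enumerate}
In particular:
\begin{enumerate}
\item[(V$'$)] $\Prob(o(\mu_{a,M}-U)\le0)\le e^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{MF-LAR, with $\varepsilon=\min\{1/200,\sqrt{M/L}\}$ and $S=\lceil\log(2/\delta)\rceil$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Candidate.} $(i,B)\leftarrow\Locate(\varepsilon^2)$.
\STATE \textbf{Levels.} $((h_a)_{a\ne i},\hat\eta)\leftarrow\Sweep([K]\setminus\{i\},B,\varepsilon)$. Set $h_i=B$.
\STATE \textbf{Allocation.} Play $S$ rounds of program \eqref{eq:lp}, then compute the deficits \eqref{eq:deficit}.
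\STATE \textbf{Decision.} Interleave $\Repair$ with $\Locate(\delta/2)$. Recommend the first arm returned.
\end{algorithmic}
\end{algorithm}

\paragraph{Locating the best arm}
The procedure $\Sweep(\cK,B,\pi)$ takes a nonempty set of arms $\cK$, a budget $B\ge K\varepsilon\lambda_1$ and a risk $\pi\in(0,1)$. Let $J=\log_2(32K)$ and $\gamma=\log(J/\pi)$.
\begin{enumerate}
\item For each $a\in\cK$, set $h_a=B/K$ and $U_a=\Probe^-(a,h_a,\gamma)$.
\item While $\sum_{a\in\cK}h_a\le8B$, pick an arm $a$ with the largest $U_a$, double $h_a$, and set $U_a\leftarrow\min\{U_a,\Probe^-(a,h_a,\gamma)\}$.
\item Return the levels $(h_a)$ and $\hat\eta=\max_{a\in\cK}U_a$.
\end{enumerate}
The procedure $\Locate(\alpha)$ runs stages $k=1,2,\dots$, with $B_k=2^{k-1}K\varepsilon\lambda_1$ and $\pi_k=\alpha/(1000k^2)$. Stage $k$ has three steps.
\begin{enumerate}
\item Run $\Sweep([K],B_k,\pi_k)$, and let $i$ be an arm with the highest level.
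\item Obtain $\hat\eta$ from $\Sweep([K]\setminus\{i\},B_k,\pi_k)$.
\item If $\Probe^+(i,B_k,\log(1/\pi_k))\ge\hat\eta$, return $i$ and $B=1400B_k$.
\end{enumerate}

\paragraph{Sampling rule}
In Line 3, set $o_i=+$ and $o_a=-$ for $a\ne i$. Arm $a$ uses only the fidelities in $\cS_a=\{m:\varepsilon\lambda_m\le h_a\}$, and sums over $m$ range over this set. Let $v_{a,m}=h_a/\lambda_m$. Each pair has an \emph{effort} $x_{a,m}$, initially $1/\varepsilon$. The pair is always sampled until it has $\lceil x_{a,m}v_{a,m}\rceil$ observations from Line 3, and $\hat\mu_{a,m}$ denotes their mean. The optimistic margins are
\[
\tilde G_{a,m}(\eta)=\Big(\sqrt{v_{a,m}}\big(o_a(\hat\mu_{a,m}-\eta)-\xi_m\big)+b(x_{a,m})\Big)_+,\qquad b(x)=\sqrt{\frac8x\log_+\frac1{\varepsilon^2x}},
\]
where $\log_+=\max\{\log,0\}$. Write $\tilde I_a(\bm z,\eta)=\frac12\sum_mz_{a,m}\tilde G_{a,m}(\eta)^2$. In each round we solve
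\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_ah_a\Big(\sum_mz_{a,m}+64c_0\,y_a\Big)\quad\text{over }\bm z\ge0,\ \bm y\in[0,1]^K\\
\text{subject to}\quad&\textstyle\sum_mz_{a,m}\le16\quad\forall a,\\
&\tilde I_i(\bm z,\hat\eta)+y_i\ge1,\\
&\tilde I_i(\bm z,\eta)+\tilde I_a(\bm z,\eta)+y_a\ge1\quad\forall a\ne i,\ \forall\eta\ge\hat\eta,
\end{aligned}
\end{equation}
and add $z_{a,m}$ to $x_{a,m}$. The feasible set is compact, convex and nonempty, and we take the solution of least norm. The slack $y_a$ lets the program postpone an arm at a penalty. A few badly estimated arms therefore cannot distort the whole allocation. Checking the last constraint for one arm amounts to minimizing a convex function of $\eta$ with at most $2M+1$ quadratic pieces.

\paragraph{Stopping and decision rule}
Let $X_{a,m}$ be the final efforts. With the final means, let $\hat G_{a,m}(\eta)=\sqrt{v_{a,m}}\,(o_a(\hat\mu_{a,m}-\eta)-\xi_m)_+$. The evidence collected on arm $a$ is
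\[
Y_a(\eta)=\sum_m\Big(\frac{X_{a,m}\hat G_{a,m}(\eta)^2}{2(1+\varepsilon)}-\sqrt{X_{a,m}}\Big),
\]
and the \emph{deficits} are
\begin{equation}\label{eq:deficit}
d_i=\big(S-Y_i(\hat\eta)\big)_+,\qquad d_a=\sup_{\eta\ge\hat\eta}\big(S-Y_i(\eta)-Y_a(\eta)\big)_+\quad(a\ne i).
\end{equation}
The procedure $\Repair$ treats the arms in turn. For arm $a$ and $j=0,1,\dots$, it calls
\[
\Probe^{o_a}\big(a,\ 2^{j+4}h_a,\ d_a+2\log(j+2)\big)
\]
until the output $U$ satisfies $o_a(U-\hat\eta)\ge0$. We then say that $a$ \emph{passes}. Once all arms have passed, $\Repair$ returns $i$.

In Line 4, we always serve the procedure whose cumulative cost would be smaller after its next pull. Neither procedure then spends more than the other needs to finish. The cost of Line 4 is thus at most twice the smaller of the two stand-alone costs.

\paragraph{Origin of the ingredients}
$\Probe$ adapts median elimination \cite{evendar06} to unequal variances. $\Sweep$ follows lil'UCB \cite{jamieson14}, and $\Locate$ guesses the complexity geometrically as in \cite{chen17}. Finding a candidate and then verifying it is the scheme of \cite{karnin16}. Line 3 builds on optimistic Track-and-Stop \cite{degenne19}, with the bonus of MOSS \cite{audibert09}, and $Y_a$ comes from the method of mixtures \cite{robbins70}. Interleaving with a fallback is standard; see for instance \cite{aronow26}. To our knowledge, the threshold of Lemma~\ref{lem:pivot} and its use with penalized slacks and arm-wise repair are new.

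\subsection{Theoretical guarantees}

\begin{theorem}\label{th:lar}
MF-LAR is $\delta$-correct. There is a universal constant $c_2$ such that, for all $K$, all costs and precisions, all $\delta\le1/e$ and all $\bmu\in\cM^*$,
\[
\E_{\bmu}[c_\tau]\le C^*(\bmu)\Big(L+c_2\,\chi\,\big(\sqrt{ML}+M+\ell(\chi C^*(\bmu))\big)\Big).
\]
\end{theorem}

When many fidelities cost almost as much as the last one, it is better to discard them. We do so in Section~\ref{sec:prune} and obtain our main result.

\begin{theorem}\label{th:main}
There are a universal constant $c_3$ and a $\delta$-correct algorithm, whose only inputs are $K$, the costs, the precisions and $\delta\le1/e$, such that for all $\bmu\in\cM^*$,
\[
\E_{\bmu}[c_\tau]\le C^*(\bmu)\Big(\log(1/\delta)+c_3\,\chi\,\Psi\big(\delta,\chi C^*(\bmu)\big)\Big).
\]
\end{theorem}

On $\cM(T)$ we have $\chi=1$. Moreover, $\Psi$ is non-decreasing in $T$, and $L-\kappa\le1\le\Psi$. Theorems~\ref{th:lb} and~\ref{th:main} therefore match.

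\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:lb},
\[
\inf_{\delta\text{-correct algorithms}}\ \sup_{\bmu\in\cM(T)}\Big(\frac{\E_{\bmu}[c_\tau]}{C^*(\bmu)}-\mathrm{kl}(\delta,1-\delta)\Big)\ \asymp\ \Psi(\delta,T).
\]
One algorithm attains this order for all $T\ge T_0$ simultaneously.
\end{corollary}

\paragraph{Comparison with existing algorithms}
On a fixed instance, $\Psi$ grows like $\sqrt L$ as $\delta\to0$. Our algorithm thus satisfies \eqref{eq:source} on every Gaussian instance. MF-GRAD does not satisfy the bound of Theorem~\ref{th:main}. Its initialization alone costs more than $K\lambda_M$, whereas $C^*$ stays bounded as $\lambda_M\to\infty$ if the first fidelity separates the arms. The bound of Theorem~\ref{th:lar} involves neither $\lambda_M/\lambda_1$ nor $K$ outside of $C^*$. It also needs no uniqueness, sparsity or stability of the oracle weights.

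\subsection{Adapting to the costs}\label{sec:prune}

We now describe the algorithm of Theorem~\ref{th:main}. Let $w_0$ be the largest $w\in[M-1]$ with $\sqrt{wL}+w\le(\rho_w-1)L$, and let $w_0=0$ if there is none.

If $\rho_{w_0+1}\le2$, we run MF-LAR on the fidelities $\{1,\dots,w_0\}\cup\{M\}$.

If $\rho_{w_0+1}>2$, then $\Psi\ge L$ and constant factors no longer matter. We recommend the arm returned by $\Locate(\delta)$ with $\varepsilon=1/200$, where each call $\Probe^o(a,h,\gamma)$ is replaced by a \emph{split probe}. Let
\[
\Phi(\gamma)=\min_{0\le w<M}(w+\rho_{w+1}\gamma).
\]
The split probe picks a $w$ attaining $\Phi(\gamma+1)$ and makes up to two calls, both with confidence parameter $\gamma+1$:
\begin{itemize}
\item if $w\ge1$, it runs $\Probe^o$ on the fidelities $\{1,\dots,w\}$ at level $h$;
\item if $h\ge\varepsilon\lambda_{w+1}$, it runs $\Probe^o$ on fidelity $M$ alone at level $\rho_{w+1}h$.
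\end{itemize}
At least one call is made, since $h\ge\varepsilon\lambda_1$. The split probe returns the output $U$ for which $oU$ is largest.

\section{Conclusions}

For Gaussian multi-fidelity BAI, we determined up to universal constants the worst-case overhead over the oracle cost. It depends on the whole sequence of costs, and it depends on the number of arms only through $\log\log C^*$.

The result has limits. Our upper bounds use only sub-Gaussian tail inequalities, so they hold for $1$-sub-Gaussian rewards with $C^*$ given by \eqref{eq:Cstar}. We do not obtain the sharp leading constant for the other exponential families considered in \cite{poiani24}. The lower bound is a worst case over $\cM(T)$, so the overhead can be smaller on a given instance, and it does not cover $\lambda_M<2\lambda_1$. Finally, our sampling rule depends on $\delta$, our constants are large, and we make no claim about empirical performance.

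\begin{thebibliography}{99}\small
\bibitem{aronow26} P.~M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{audibert09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{chen15} L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem{chen17} L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.
\bibitem{chenchen26} P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.
\bibitem{degenne19} R. Degenne, W.~M. Koolen and P. M\'enard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
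\bibitem{degenne26} R. Degenne and G. Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
\bibitem{evendar06} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
\bibitem{farrell64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
\bibitem{garivier16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{jamieson14} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.
\bibitem{kanarios24} K. Kanarios, Q. Zhang and L. Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
\bibitem{kandasamy16} K. Kandasamy, G. Dasarathy, J. Schneider and B. P\'oczos. The multi-fidelity multi-armed bandit. NeurIPS, 2016.
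\bibitem{karnin16} Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
\bibitem{kaufmann16} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
\bibitem{lu26} M. Lu, H. Hong, H. Wang and Y. Lin. Beyond static bias: Adaptive multi-fidelity bandits with improving proxies. arXiv:2605.08558, 2026.
\bibitem{poiani25} R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
\bibitem{poiani24} R. Poiani, R. Degenne, E. Kaufmann, A.~M. Metelli and M. Restelli. Optimal multi-fidelity best-arm identification. NeurIPS, 2024. arXiv:2406.03033.
\bibitem{poiani22} R. Poiani, A.~M. Metelli and M. Restelli. Multi-fidelity best-arm identification. NeurIPS, 2022.
\bibitem{robbins70} H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist., 1970.
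\bibitem{sandoval26} R.~J. Sandoval, I. Waudby-Smith and M.~I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
\bibitem{simchowitz17} M. Simchowitz, K. Jamieson and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
\bibitem{wang23} X. Wang, Q. Wu, W. Chen and J.~C.~S. Lui. Multi-fidelity multi-armed bandits revisited. NeurIPS, 2023.
\bibitem{yao26} J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix

\section{Table of symbols}\label{app:table}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$L,\ \kappa,\ S$ & $\log(1/\delta)$, $\ \mathrm{kl}(\delta,1-\delta)$, $\ \lceil\log(2/\delta)\rceil$\\
$\rho_w,\ \ell(T),\ \Psi$ & $\lambda_M/\lambda_w$, $\ \log\log(e^e+T/\lambda_1)$, and the overhead \eqref{eq:psi}\\
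$D,\ \chi$ & Largest gap, and $\max\{1,D^2\}$\\
$g^o_{a,m},\ q^o_a,\ H^o_a$ & Margin, cost of one unit of evidence, and price\\
$\bm n^*,\ \eta_0,\ p_a$ & Allocation, threshold and multipliers of Lemma~\ref{lem:pivot}\\
$\varepsilon,\ \Gamma,\ J$ & Accuracy parameter, $\ M/\varepsilon$, $\ \log_2(32K)$\\
$i,\ B,\ \hat\eta,\ h_a$ & Candidate, budget, threshold and levels\\
$X_{a,m},\ Y_a,\ d_a$ & Final effort, evidence and deficit\\
\bottomrule
\end{tabular}
\end{center}

\section{Overhead lower bound: proofs and derivations}\label{app:lb}

\subsection{Preliminaries}

Until Appendix~\ref{app:pivot}, we fix a $\delta$-correct algorithm with $\delta\le0.01$, so that $L\ge4.6$. We identify a model with the law of the run, and write $\cA=\{\tau<\infty,\hat a=1\}$.

\paragraph{Change of measure}
The \emph{rate} of the pair $(a,m)$ between models $P$ and $Q$ is $r_{a,m}=(\mu^P_{a,m}-\mu^Q_{a,m})^2/(2\lambda_m)$. Let $\tau'\le\tau$ be a stopping time, and let $\cE\subseteq\{\tau'<\infty\}$ be determined at time $\tau'$. Then
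\begin{equation}\label{eq:com}
\sum_{a,m}r_{a,m}\,\E_P[C_{a,m}(\tau')]\ge\mathrm{kl}(P(\cE),Q(\cE)).
\end{equation}
This is \cite[Lemma 1]{kaufmann16} at time $\min\{\tau',n\}$, followed by $n\to\infty$. We combine it with $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

To \emph{truncate at $t$} the cost $C$ spent on a set of pairs is to end the run just before a pull that would bring $C$ above $t$. The event $\cA\cap\{C\le t\}$ is determined by the truncated run.

If arm 1 ties with another arm for the best mean under $Q$, then $Q(\cA)\le\delta$. To see this, raise all the means of the other arm by $s>0$ and apply correctness to $\cA\cap\{\tau\le n\}$. Then let $s\to0$, and finally $n\to\infty$.

\paragraph{Instances}
All the models below have $\mu_{1,m}=\mu_{1,M}+\xi_m$. We specify an arm $a\ge2$ by the numbers $u_{a,m}=\mu_{a,m}+\xi_m$. Its fidelity constraints read $u_{a,M}\le u_{a,m}\le u_{a,M}+2\xi_m$. The arm is \emph{idle} if $u_{a,m}=-1/2$ for all $m$.

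Our hard instances have a scale $\theta\le\bar\xi/\sqrt{\lambda_M}$. They satisfy $0\le\mu_{1,M}\le\theta\sqrt{\lambda_1}$, and their non-idle arms satisfy $-\theta\sqrt{\lambda_M}\le u_{a,M}\le u_{a,m}\le0$. They are therefore valid models with $D\le1$.

Suppose that arms $3,\dots,K$ are idle, and that $\mu_{1,M}-u_{2,m}=\vartheta(\sqrt{\lambda_1}+\sqrt{\lambda_m})$ for some $m$ and some $\vartheta>0$. Then
\begin{equation}\label{eq:two}
C^*\le2/\vartheta^2+32K\lambda_1 .
\end{equation}
Indeed, choose $n_{1,1}\sqrt{\lambda_1}=n_{2,m}\sqrt{\lambda_m}=2/(\vartheta^2(\sqrt{\lambda_1}+\sqrt{\lambda_m}))$. This costs $2/\vartheta^2$ and gives
\[
\min_\eta(I_1^++I_2^-)=\frac{(\mu_{1,M}-u_{2,m})^2}{2(1/n_{1,1}+1/n_{2,m})}=1.
\]
In particular, $I_1^+\ge1$ for $\eta\le-1/4$. For an idle arm, $n_{a,1}=32$ gives $I_a^-\ge1$ for $\eta\ge-1/4$.

\subsection{Three sources of overhead}

The first lemma treats nearly tied fidelities. It adapts the minimax regret argument of \cite{auer02}.

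\begin{lemma}\label{lem:ties}
Let $1\le w<M$, $s=\min\{1,\sqrt{w/L},\sqrt{\rho_w}-1\}$ and $0<\theta\le\bar\xi/\sqrt{\lambda_M}$. There are $\bmu\in\cM^*$ with $D\le1$ and $A\in[\theta^{-2}/2,\,2\theta^{-2}]$ such that
\[
C^*(\bmu)\le A+32K\lambda_1\qquad\text{and}\qquad\E_{\bmu}[c_\tau]\ge A(\kappa+10^{-3}sL).
\]
\end{lemma}

\begin{proof}
Let arms $3,\dots,K$ be idle and $\mu_{1,M}=\theta\sqrt{\lambda_1}$. In the model $P_0$, set $u_{2,m}=-(1-s)\theta\sqrt{\lambda_m}$ for $m\le w$, and $u_{2,m}=-\theta\sqrt{\lambda_m}$ for $m>w$. For $m\le w$, the model $P_m$ differs from $P_0$ only in that $u_{2,m}=-(1+s)\theta\sqrt{\lambda_m}$. This value is at least $u_{2,M}$ because $1+s\le\sqrt{\rho_w}$. Bound \eqref{eq:two} holds for $P_0$ with $\vartheta=\theta$, and for $P_m$ with
\[
\vartheta_m=\theta\Big(1+\frac{s\sqrt{\lambda_m}}{\sqrt{\lambda_1}+\sqrt{\lambda_m}}\Big)\in[(1+s/2)\theta,\,2\theta].
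\]
We show that the claim holds for $P_0$ with $A_0=2/\theta^2$, or for some $P_m$ with $A_m=2/\vartheta_m^2$. We may assume that all these models have finite expected cost.

Given one of them and $\eta\in[\mu_{2,M},\mu_{1,M}]$, the \emph{alternative at $\eta$} replaces $\mu_{1,M}$ by $\eta$ and each $u_{2,m}$ by $\max\{u_{2,m},\eta\}$. It is a valid model in which arms 1 and 2 tie.

Compare $P_0$ with its alternative at $0$. All rates are at most $\theta^2/2$, and those of the pairs $(2,m)$ with $m\le w$ are at most $(1-s)\theta^2/2$. Applying \eqref{eq:com} to $\cA$ gives
\[
\E_0[c_\tau]\ge A_0\kappa+s\sum_{m\le w}\E_0[C_{2,m}].
\]
We are done if the sum is at least $10^{-3}A_0L$. Otherwise, fix $m\le w$ with $\E_0[C_{2,m}]\le10^{-3}A_0L/w$.

Let $\cE=\cA\cap\{C_{2,m}\le A_0L/50\}$. Markov's inequality gives $P_0(\cE)\ge0.94$. Between $P_0$ and $P_m$, the left side of \eqref{eq:com} is $2s^2\theta^2\E_0[C_{2,m}]\le0.004$. Hence $P_m(\cE)\ge0.89$.

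Let $C'=\sum_{m'\ne m}C_{2,m'}$, and compare $P_m$ with its alternative at $\mu_{1,M}$. Only arm 2 changes, with rates at most $9\theta^2/2=9/A_0$. Truncating $C_{2,m}$ at $A_0L/50$, we obtain
\[
\frac9{A_0}\Big(\frac{A_0L}{50}+\E_m[C']\Big)\ge0.89L-\log2\ge0.73L.
\]
Thus $\E_m[C']\ge A_0L/20$.

Finally, compare $P_m$ with its alternative at $(\theta-\vartheta_m)\sqrt{\lambda_1}=u_{2,m}+\vartheta_m\sqrt{\lambda_m}\le0$. All rates are at most $\vartheta_m^2/2$, and those of the pairs counted in $C'$ are at most $\theta^2/2$. Since $1-(1+s/2)^{-2}\ge s/2$ for $s\in[0,1]$,
\[
\E_m[c_\tau]\ge A_m\kappa+(1-\theta^2/\vartheta_m^2)\,\E_m[C']\ge A_m(\kappa+sL/40).\qedhere
\]
\end{proof}

The second lemma treats the unknown scale. The phenomenon is due to \cite{farrell64}, and the use of disjoint windows follows \cite{chen15}.

\begin{lemma}\label{lem:scales}
Let $n\ge1$ and $\Lambda=L+\log n$. Suppose that arm 1 ties for the best mean under $Q$. Let $P_0,\dots,P_{n-1}$ differ from $Q$ only on a set of arms, and let $C$ be the cost spent on this set. Suppose that the rates between $P_j$ and $Q$ are at most $r_j=r_0\Lambda^{-4j}$. Then there is $j$ such that, for all $t\le\Lambda^2/r_j$,
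\[
P_j(\cA\cap\{C\le t\})\le\delta+\frac{r_j\E_j[\min\{C,t\}]+3/2}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $t_j=\Lambda^{2+4j}/r_0$ for $j\ge-1$. The events $\cA\cap\{t_{j-1}<C\le t_j\}$, for $0\le j<n$, are disjoint. Choose $j$ for which this event has $Q$-probability at most $\delta/n=e^{-\Lambda}$. Truncating $C$ at $t\le t_j$ gives
\[
\Lambda\,P_j(\cA\cap\{t_{j-1}<C\le t\})\le r_j\E_j[\min\{C,t\}]+\log2.
\]
Truncating it at $t_{j-1}$ gives
\[
P_j(\cA\cap\{C\le t_{j-1}\})\le\delta+\sqrt{r_jt_{j-1}/2}=\delta+1/(\sqrt2\Lambda).
\]
The claim follows because $\log2+1/\sqrt2<3/2$.
\end{proof}

The third lemma treats the search for a single useful fidelity. Fix $1\le w<M$. For $m\in[w]$, arm $a$ has \emph{type $(\theta,m)$} if $u_{a,M}=-\theta\sqrt{\lambda_w}$, $u_{a,m}=-\theta\sqrt{\lambda_m}$, and all other $u_{a,m'}$ vanish. It has type $(\theta,0)$ if $u_{a,M}=-\theta\sqrt{\lambda_w}$ and all other $u_{a,m'}$ vanish.

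\begin{lemma}\label{lem:search}
Let $n\ge1$, $\Lambda=L+\log n$, $0<\theta_0\le\bar\xi/\sqrt{\lambda_M}$ and $\theta_j=\theta_0\Lambda^{-2j}$. Let $\mu_{1,M}=0$ and $a\ge2$, and fix the remaining arms with negative means at fidelity $M$. Let $P_{j,m}$ be the model in which arm $a$ has type $(\theta_j,m)$. Assume that $\tau<\infty$ almost surely under $P_{j,m}$ for all $0\le j<n$ and $m\in[w]$. Then, for some $j<n$, the cost $C_a=\sum_mC_{a,m}$ satisfies
\[
\frac1w\sum_{m=1}^w\E_{j,m}[C_a]\ge\frac{\min\{w,\rho_w\Lambda\}}{20\,\theta_j^2}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the model with $u_{a,m}=0$ for all $m$. Apply Lemma~\ref{lem:scales} to the models $P_{j,0}$, with $r_j=\theta_j^2/(2\rho_w)$. For the resulting $j$, let
\[
t=\frac{\min\{w,\rho_w\Lambda\}}{8\theta_j^2}\le\frac{\Lambda}{16r_j},\qquad\cE=\cA\cap\{C_a\le t\}.
\]
Then $P_{j,0}(\cE)\le0.01+1/16+1.5/4.6\le0.4$.

The models $P_{j,0}$ and $P_{j,m}$ differ only on $(a,m)$, with rate $\theta_j^2/2$. With $C_a$ truncated at $t$, the left sides of \eqref{eq:com} sum over $m$ to at most $\theta_j^2t/2\le w/16$. By Jensen's inequality, the average of $P_{j,m}(\cE)$ is at most $0.4+\sqrt{1/32}\le0.58$. Since $P_{j,m}(\cA)\ge0.99$, the average of $P_{j,m}(C_a>t)$ is at least $0.4$.
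\end{proof}

\subsection{Proofs of Proposition~\ref{prop:KM} and Theorem~\ref{th:lb}}

\begin{proof}[Proof of Proposition~\ref{prop:KM}]
Let $\mu_{1,M}=0$, and give each arm $a\ge2$ the type $(\theta,m_a)$, with the $m_a$ independent and uniform on $[w]$. Inequality \eqref{eq:threshold} at $\eta=-\theta\sqrt{\lambda_1}/2$ gives $C^*\le8K/\theta^2$ for every realization. If some realization has infinite expected cost, we are done. Otherwise, apply Lemma~\ref{lem:search} with $n=1$ to each arm, conditionally on the types of the others, and sum over the arms. The claimed bound holds on average, and hence for some realization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
Let $\cR=\sup_{\cM(T)}\E_{\bmu}[c_\tau]/C^*(\bmu)-\kappa$, which we may assume finite. Write $\ell=\ell(T)$, and define
\[
\theta_0^{-2}=10^6KL\lambda_M/\bar\xi^2,\qquad\iota=64K\lambda_1\theta_0^2\le10^{-5}/L.
\]

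\emph{Choice of the scales.} Let $x=\log(T/\lambda_1)$. Take $n=1$ if $\log x\le4\sqrt L$, and $n=\lceil x^{1/3}\rceil$ otherwise. Set $\Lambda=L+\log n$ and $\theta_j=\theta_0\Lambda^{-2j}$. In the second case, $\log x>8$ and $\Lambda\le(\log x)^2$. Hence
\[
\Lambda^{4(n-1)}\le\exp(8x^{1/3}\log\log x)\le e^{x/2}.
\]
In both cases, $9\theta_j^{-2}\le9\theta_0^{-2}\sqrt{T/\lambda_1}\le T$ for all $j<n$, because $T\ge T_0$. Each hard instance below has $C^*\le9\theta_j^{-2}$ for some $j<n$, so it lies in $\cM(T)$. In both cases we also have
\begin{equation}\label{eq:ell}
\ell\lesssim\sqrt L+\log n,\qquad L+\ell\lesssim\Lambda .
\end{equation}

\emph{Nearly tied fidelities.} Let $s_w=\min\{1,\sqrt{w/L},\sqrt{\rho_w}-1\}$. Lemma~\ref{lem:ties} with $\theta=\theta_0$ gives a model with $C^*\le(1+\iota)A$. Therefore
\[
\cR\ge(1-\iota)(\kappa+10^{-3}s_wL)-\kappa\ge10^{-3}s_wL-2\cdot10^{-5}.
\]
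Since $\rho_1\ge2$, we have $s_1\ge0.4/\sqrt L$. It follows that
\begin{equation}\label{eq:R1}
1\le\sqrt L\lesssim\cR,\qquad s_wL\lesssim\cR\quad\text{for all }w<M.
\end{equation}

\emph{Unknown scale.} Let $P_j$ have $\mu_{1,M}=\theta_j\sqrt{\lambda_1}$ and $u_{2,m}=-\theta_j\sqrt{\lambda_1}$ for all $m$, with the other arms idle. Let $Q$ be the same model with $0$ in place of $\theta_j$. Take the index $j$ given by Lemma~\ref{lem:scales} for $C=c_\tau$ and $r_j=\theta_j^2/2$. We claim that
\[
r_j\E_j[c_\tau]\ge(1-2\delta)\Lambda-5/2 .
\]
This is clear if $r_j\E_j[c_\tau]>\Lambda$. Otherwise, Markov's inequality gives $P_j(\cA\cap\{c_\tau\le\Lambda^2/r_j\})\ge1-\delta-1/\Lambda$, and the lemma gives the claim. Now $(1-2\delta)\Lambda\ge\kappa+0.98\log n$, and $C^*(P_j)\le(1+\iota)/r_j$ by \eqref{eq:two}. Thus $\cR\ge0.9\log n-3$. With \eqref{eq:ell} and \eqref{eq:R1}, this yields $\ell\lesssim\cR$.

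\emph{Search.} Apply Lemma~\ref{lem:search} to arm 2, with arms $3,\dots,K$ idle. Bound \eqref{eq:two} holds for $P_{j,m}$ with $\vartheta\ge\theta_j/2$, so $C^*(P_{j,m})\le9\theta_j^{-2}$. Hence, for all $w<M$,
\begin{equation}\label{eq:R2}
\min\{w,\rho_w\Lambda\}\le180(\cR+L).
\end{equation}

\emph{Conclusion.} Let $\psi_w$ be the minimum in \eqref{eq:psi}. We have $\psi_M=0$. For $w<M$ there are three cases.
\begin{itemize}
\item If $s_w=\sqrt{w/L}$, then $w\le L$ and $\psi_w\le2s_wL\lesssim\cR$.
\item If $s_w=\sqrt{\rho_w}-1$, then $\rho_w-1\le3s_w\le3$ and $\psi_w\le3s_wL+3\ell\lesssim\cR$.
\item If $s_w=1$, then $w\ge L$, and $L\lesssim\cR$ by \eqref{eq:R1}. By \eqref{eq:ell} and \eqref{eq:R2}, $\psi_w\lesssim\min\{w,\rho_w\Lambda\}\lesssim\cR$.
\end{itemize}
All three terms of $\Psi$ are therefore $O(\cR)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{app:pivot}

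\begin{proof}
For $a\ne\star$, let $f_a(\bm n)$ be the minimum of $I^+_\star(\bm n,\eta)+I_a^-(\bm n,\eta)$ over $\eta\in[\mu_{a,M},\mu_{\star,M}]$. The function $f_a$ is concave. By monotonicity in $\eta$ outside this interval, the constraints of \eqref{eq:Cstar} are $f_a(\bm n)\ge1$. They hold strictly if the last fidelity is given enough weight.

From now on we omit the argument $\bm n^*$. The function $I^+_\star+I^-_a$ is convex, positive and piecewise quadratic, and its leading coefficient is positive on each piece. It therefore has a unique minimizer $\eta_a$ on the interval. By Danskin's theorem, $f_a$ is differentiable at $\bm n^*$. The Karush--Kuhn--Tucker conditions give $p_a\ge0$ with $p_a(f_a(\bm n^*)-1)=0$ and
\[
\tfrac12p_a\,g^-_{a,m}(\eta_a)^2\le\lambda_m,\qquad\tfrac12\sum_{a\ne\star}p_a\,g^+_{\star,m}(\eta_a)^2\le\lambda_m .
\]
Equality holds when $n^*_{a,m}>0$ and when $n^*_{\star,m}>0$, respectively. Multiplying by $\bm n^*$ and summing gives $\sum_{a\ne\star}p_a=C^*$. The margins above are at most $D$, which proves (iii).

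Each arm $a\ne\star$ has some $n^*_{a,m}>0$, as the constraint at $\eta=\mu_{\star,M}$ shows. Hence $p_a=q^-_a(\eta_a)>0$ and $f_a(\bm n^*)=1$. With $\beta_a=I_a^-(\eta_a)\in(0,1]$, we obtain
\[
\sum_m\lambda_mn^*_{a,m}=p_a\beta_a,\qquad I^+_\star(\eta_a)=1-\beta_a.
\]

The function $I_\star^+$ is continuous and non-increasing. It vanishes at $\mu_{\star,M}$ and is at least $1$ at every $\mu_{a,M}$ with $a\ne\star$. Choose $\eta_0$ with $I^+_\star(\eta_0)=1$. Then $\eta_0<\eta_a$, so $q^-_a(\eta_0)\ge p_a$.

For $t\in(0,1)$, let $\eta(t)=(1-t)\eta_0+t\eta_a$. Convexity gives $I^+_\star(\eta(t))\le1-t\beta_a$, and feasibility then gives $I_a^-(\eta(t))\ge t\beta_a$. The function $(I_a^-)^{1/2}$ is a Euclidean norm of non-negative convex functions, so it is convex. Thus
\[
\sqrt{t\beta_a}\le(1-t)\sqrt{I^-_a(\eta_0)}+t\sqrt{\beta_a}.
\]
Rearranging and letting $t\to1$ yields $I^-_a(\eta_0)\ge\beta_a/4$.

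Whenever $I^o_a(\eta)>0$, we have $q^o_a(\eta)I^o_a(\eta)\le\sum_m\lambda_mn^*_{a,m}$. This gives $q^-_a(\eta_0)\le4p_a$ and $q^+_\star(\eta_0)\le C^*$. Since these values are finite, $\mu_{a,M}<\eta_0<\mu_{\star,M}$.
\end{proof}

\section{Algorithm analysis}\label{app:algo}

Fix $\bmu\in\cM^*$, and take $\bm n^*$, $\eta_0$ and $(p_a)$ from Lemma~\ref{lem:pivot}. Let $H_0=H^+_\star(\eta_0)+\sum_{a\ne\star}H_a^-(\eta_0)$. The margins at $\eta_0$ are at most $D$. Hence \eqref{eq:threshold} and Lemma~\ref{lem:pivot} give
\begin{equation}\label{eq:H0}
\max\{C^*,K\varepsilon\lambda_1\}\le H_0\le5\max\{1,\varepsilon D^2\}\,C^*.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
By symmetry, take $o=-$. Let $u_m=\mu_{a,m}+\xi_m$, $\sigma_m=\sqrt{2\lambda_m/h}$ and $\cS^1=\{m:\varepsilon\lambda_m\le h\}$. To \emph{measure} $m\in\cS^1$ with weight $r$ is to average $\lceil rh/\lambda_m\rceil$ fresh samples and add $\xi_m$. This costs at most $h(r+1/\varepsilon)$. The result $\hat u_m$ satisfies, for each sign and each $t>0$,
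\begin{equation}\label{eq:tail}
\Prob\big(\pm(\hat u_m-u_m)>t\sigma_m\big)\le e^{-rt^2}.
\end{equation}

\emph{The procedure.} For $j\ge1$, set
\[
t_j=\frac{1+(4/5)^{j-1}}2,\qquad\beta_j=\frac{t_j-t_{j+1}}2,\qquad\alpha_j=\frac{\varepsilon}{6\cdot2^j},\qquad r_j=\frac{\log(1/\alpha_j)}{\beta_j^2}.
\]
While $|\cS^j|\ge2$, measure each $m\in\cS^j$ with weight $r_j$ and give it the score $\hat u_m+(t_j-\beta_j)\sigma_m$. Let $\cS^{j+1}$ consist of the $\lceil|\cS^j|/2\rceil$ fidelities with the smallest scores. When a single fidelity $m$ remains, measure it with weight $64\max\{\gamma,\log(2/\varepsilon)\}$ and return $U=\hat u_m+3\sigma_m/8$.

\emph{Cost.} The quantity $|\cS^j|-1$ at least halves in each round, so $|\cS^j|\le M2^{2-j}$ in every round that is played. Also, $r_j=400(25/16)^{j-1}\log(6\cdot2^j/\varepsilon)$. Since $25/16<2$, the rounds cost $O(hM/\varepsilon)$ in total. The last measurement costs $O(h(\gamma+1/\varepsilon))$.

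\emph{Property (V).} By \eqref{eq:tail}, $U\ge u_m+\sigma_m/4$ with probability at least $1-e^{-\gamma}$. In that case $H_a^-(U)\le16h$.

\emph{Property (T).} Call $m$ \emph{$j$-good} if $u_m+t_j\sigma_m\le\eta$. The assumption $H_a^-(\eta)\le h$ says that $\cS^1$ contains a $1$-good fidelity. Suppose that $\cS^j$ contains a $j$-good fidelity $m_0$. By \eqref{eq:tail}, its score exceeds $\eta$ with probability at most $\alpha_j$. Each fidelity that is not $(j+1)$-good has a score at most $\eta$ with probability at most $\alpha_j$. By Markov's inequality, at least $|\cS^j|/2$ of them do so with probability at most $2\alpha_j$.

Outside these two events, $\cS^{j+1}$ contains a $(j+1)$-good fidelity. Indeed, either it contains $m_0$, or all its elements have a score at most $\eta$. So, with probability at least $1-3\sum_j\alpha_j=1-\varepsilon/2$, the last fidelity satisfies $u_m+\sigma_m/2\le\eta$. Finally, $U\le u_m+\sigma_m/2$ with probability at least $1-\varepsilon/2$.
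\end{proof}

The same proof applies to any subset of the fidelities that contains one with $\varepsilon\lambda_m\le h$. The price is then minimized over the subset, and $M$ is replaced by its size.

\subsection{Locating the best arm}

For an output of $\Sweep$, define the set of \emph{underpriced} arms and their total price:
\[
\cU=\{a\in\cK:H_a^-(\hat\eta)>16h_a\},\qquad W=\sum_{a\in\cU}H_a^-(\hat\eta).
\]

\begin{lemma}\label{lem:sweep}
$\Sweep(\cK,B,\pi)$ ends with $8B<\sum_ah_a\le16B$ and costs $O(B(\Gamma+\log(J/\pi)))$. Moreover:
\begin{enumerate}
\item[(a)] $\E[\min\{W,B\}]\le512\pi B$.
\item[(b)] If $\star\in\cK$, then $U_\star>\mu_{\star,M}$ throughout the run with probability at least $1-\pi$.
\item[(c)] Let $B\ge H_0$. If $\cK=[K]$, then $\star$ has the strictly highest final level with probability at least $1-6\varepsilon-\pi$. If $\cK=[K]\setminus\{\star\}$, then $\hat\eta\le\eta_0$ with probability at least $1-6\varepsilon$.
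\end{enumerate}
Parts (b) and (c) use only properties (V$'$) and (T).
\end{lemma}

\begin{proof}
One iteration at most doubles $\sum_ah_a$, and the levels at which arm $a$ is probed sum to at most $2h_a$. This proves the first sentence. For the rest, draw in advance an independent probe for each arm and each level $2^jB/K$, $j\ge0$. At most $J$ of these levels are reachable, so (b) follows from (V$'$) and a union bound.

(a) Call an arm \emph{sound} if, at each reachable level $h$, its probe satisfies $H_a^-(U)\le16h$. By (V), each arm is unsound with probability at most $\pi$. A sound arm has $H^-_a(\hat\eta)\le H_a^-(U_a)\le16h_a$, so it is not in $\cU$.

The function $\sum_{a\in\cK}H_a^-$ is continuous with values in $(0,\infty]$. It decreases from $\infty$ to $|\cK|\varepsilon\lambda_1\le B$, so it equals $512B$ at some deterministic point $\eta_1$. Let $W_1$ be the sum of $H_a^-(\eta_1)$ over the unsound arms. Then $\E[W_1]\le512\pi B$. If $\hat\eta\ge\eta_1$, we have $W\le W_1$. If $\hat\eta<\eta_1$, the sound arms contribute at most $256B$ to the sum at $\eta_1$, so $W_1\ge256B$. In both cases $\min\{W,B\}\le W_1$.

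(c) For $a\ne\star$, let $\underline h_a$ be the first level that is at least $H_a^-(\eta_0)$. Then $\sum_{a\ne\star}\underline h_a\le B+2H_0\le3B$. Let $\bar h_a$ be the first level, starting from $\underline h_a$, whose probe is at most $\eta_0$. By (T), $\Prob(\bar h_a\ge2^k\underline h_a)\le\varepsilon^k$. Hence
\[
\E[\bar h_a-\underline h_a]\le\underline h_a\sum_{k\ge1}2^{k-1}\varepsilon^k\le2\varepsilon\underline h_a .
\]
By Markov's inequality, $\sum_{a\ne\star}\bar h_a\le4B$ with probability at least $1-6\varepsilon$. We work on this event. An arm that is selected only while $U_a>\eta_0$ ends with $h_a\le\bar h_a$.

If $\cK=[K]$ and the event of (b) holds, this applies to every $a\ne\star$. Then $h_\star>4B\ge\sum_{a\ne\star}h_a$. If $\cK=[K]\setminus\{\star\}$ and $\hat\eta>\eta_0$, it applies to every arm, because $\max_aU_a$ never increases. This contradicts $\sum_ah_a>8B$.
\end{proof}

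\begin{lemma}\label{lem:locate}
For $\alpha\in(0,1)$, $\Locate(\alpha)$ stops almost surely, and its output $(i,B)$ satisfies:
\begin{enumerate}
\item[(a)] $\Prob(i\ne\star)\le\alpha$;
\item[(b)] $\E[B^2]\lesssim H_0^2$, and the expected cost is $O\big(H_0(\Gamma+\log(1/\alpha)+\ell(H_0))\big)$;
\item[(c)] $\Prob(i\ne\star\text{ or }B<5C^*)\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) separately from (c), using only (V$'$), for later use with split probes.

(a) Let $V$ be the last probe of stage $k$. If the stage returns $i\ne\star$, then $V\ge\hat\eta\ge U_\star$. So $V\ge\mu_{i,M}$ or $U_\star\le\mu_{\star,M}$. This has probability at most $2\pi_k$, and $\sum_k2\pi_k\le\alpha$.

(b) Let $k_0$ be the first stage with $B_k\ge H_0$. By \eqref{eq:H0}, $B_{k_0}\le2H_0$. By Lemma~\ref{lem:sweep}(c) and (T), each stage $k\ge k_0$ returns with probability at least $1-13\varepsilon-\pi_k\ge7/8$. Stage $k_0+j$ is therefore reached with probability at most $8^{-j}$. This gives almost sure stopping and the bound on $\E[B^2]$.

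Let $\gamma_k=\log(J/\pi_k)$. Both $k_0$ and $\log_2K$ are at most $2+\log_2(H_0/(\varepsilon\lambda_1))$. Hence
\begin{equation}\label{eq:gamma}
\log J+\log k_0\lesssim\ell(H_0)+\log\tfrac1\varepsilon,\qquad
\gamma_{k_0+j}\lesssim\log\tfrac1\alpha+\ell(H_0)+\log\tfrac1\varepsilon+j.
\end{equation}
Stage $k$ costs $O(B_k(\Gamma+\gamma_k))$, and $\log(1/\varepsilon)\le\Gamma$. Summing over the stages proves (b).

(c) At stage $k$, except with probability $513\pi_k$, the second sweep has $W<B_k$ and the last probe has $H_i^+(V)\le16B_k$. If the stage then returns,
\[
H_i^+(\hat\eta)+\sum_{a\ne i}H_a^-(\hat\eta)\le(16+256+1)B_k .
\]
All these prices are finite, so $i=\star$. By \eqref{eq:threshold}, $5C^*\le1365B_k\le B$. It remains to note that $\sum_k513\pi_k\le\alpha$.
\end{proof}

\subsection{Correctness}

In this subsection and the next, we condition on Lines 1 and 2. Thus $i$, $\hat\eta$ and the levels are fixed.

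\begin{lemma}\label{lem:evalue}
Let $\eta\in\mathbb R$, and let $\cK$ be a set of arms with $o_a(\mu_{a,M}-\eta)\le0$ for all $a\in\cK$. Then $\E[\exp(\sum_{a\in\cK}Y_a(\eta))]\le1$.
\end{lemma}

\begin{proof}
Fix a pair $(a,m)$ with $a\in\cK$ and drop its indices. Let $N$ be its number of pulls in Line 3 and $\Sigma$ the sum of its centered observations. Integrating $e^{\theta\Sigma-N\theta^2/2}$ against $\theta\sim\mathcal N(0,1/v)$ gives
\[
\exp\Big(\frac{\Sigma^2}{2(N+v)}-\frac12\log(1+N/v)\Big).
\]
Along the sequence of pulls, the product of these quantities over the pairs is a non-negative supermartingale that starts at $1$. Its expectation at the end of Line 3 is at most $1$.

At that time $X'\coloneqq N/v\in[X,2X]$, because $Xv\ge v/\varepsilon\ge1$. The assumption gives $o_a(\mu_{a,m}-\eta)-\xi_m\le0$, so $\hat G(\eta)\le\sqrt v\,|\Sigma|/N$. The exponent is therefore at least
\[
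\frac{X'\hat G(\eta)^2}{2(1+1/X')}-\frac12\log(1+2X)\ge\frac{X\hat G(\eta)^2}{2(1+\varepsilon)}-\sqrt X.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:correct}
MF-LAR is $\delta$-correct.
\end{proposition}

\begin{proof}
The call $\Locate(\delta/2)$ errs with probability at most $\delta/2$. It suffices to show that, if $i\ne\star$, then $\Repair$ run alone finishes with probability at most $e^{-S}\le\delta/2$.

Suppose that $o_a(\mu_{a,M}-\hat\eta)\le0$. By (V$'$), conditionally on Line 3, arm $a$ passes with probability at most $e^{-d_a}\sum_{j\ge0}(j+2)^{-2}\le e^{-d_a}$.

If $\mu_{i,M}\le\hat\eta$, this applies to $a=i$, and $e^{-d_i}\le e^{Y_i(\hat\eta)-S}$. Otherwise, $\eta\coloneqq\mu_{i,M}$ lies in $(\hat\eta,\mu_{\star,M})$. The bound then applies to $a=\star$, and $e^{-d_\star}\le e^{Y_i(\eta)+Y_\star(\eta)-S}$. In both cases, Lemma~\ref{lem:evalue} bounds the expectation by $e^{-S}$.
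\end{proof}

\subsection{Auxiliary lemmas}

A superscript $s$ refers to round $s$ of Line 3. The next lemma shows that the margins are nearly optimistic, and that the information credited by \eqref{eq:lp} is nearly all present at the end. Both statements hold for all $\eta$ at once.

\begin{lemma}\label{lem:ledger}
Fix a pair $(a,m)$ with $m\in\cS_a$, and drop its indices and orientation. There are random variables $Z,R\ge0$ with $\E[Z^2]\lesssim\varepsilon^2$ and $\E[R]\lesssim1/\varepsilon$ such that, for all $\eta$,
\begin{align}
\tilde G^s(\eta)&\ge\sqrt v\,g(\eta)-Z\qquad\text{for every round }s,\label{eq:opt}\\
\frac12\sum_{s=1}^Sz^s\,\tilde G^s(\eta)^2&\le\frac{1+\varepsilon}2X\hat G(\eta)^2+80\varepsilon X+R.\label{eq:credit}
\end{align}
\end{lemma}

\begin{proof}
Draw the samples of the pair in advance. Let $e(x)$ be $\sqrt v$ times the error of the mean of the first $\lceil xv\rceil$ samples. For $k\ge0$, define
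\[
x_k=2^k/\varepsilon,\qquad t_k=\varepsilon^2x_k,\qquad\zeta_k=\sqrt{x_k}\,\sup_{x\ge x_k}|e(x)|.
\]
Let $\Sigma_n$ be the sum of the first $n$ centered samples. Ville's inequality for $e^{\pm\theta\Sigma_n-n\theta^2/2}$, with $\theta=u/\sqrt{x_kv}$, gives $\Prob(\zeta_k>u)\le2e^{-u^2/2}$. In particular, $\E[\zeta_k^6]\lesssim1$ and $\E[(\zeta_k-u)_+^2]\le4e^{-u^2/2}$ for $u\ge0$.

\emph{Proof of \eqref{eq:opt}.} The inequality holds with $Z=\sup_{x\ge x_0}(|e(x)|-b(x))_+$. The function $b$ is non-increasing, and $x_kb(x_{k+1})^2=4\log_+(1/(2t_k))$. Hence
\[
\E[Z^2]\le\sum_k\frac{\E\big[(\zeta_k-\sqrt{x_k}\,b(x_{k+1}))_+^2\big]}{x_k}\le4\varepsilon^2\sum_k\min\{1/t_k,4t_k\}\lesssim\varepsilon^2 .
\]

\emph{Proof of \eqref{eq:credit}.} Consider the rounds that start with an effort in $[x_k,x_{k+1})$. They exist only if $x_k\le X$, and their increments sum to at most $x_k+16\le2x_k$. In these rounds, $\tilde G^s(\eta)\le\hat G(\eta)+E_k$ with $E_k=2\zeta_k/\sqrt{x_k}+b(x_k)$. Young's inequality gives
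\[
\tilde G^s(\eta)^2\le\Big(1+\frac1{4\sqrt{x_k}}\Big)\hat G(\eta)^2+5\sqrt{x_k}\,E_k^2 .
\]
Multiply by $z^s/2$ and sum over all rounds. Since $\sum_sz^s=X-1/\varepsilon$, the coefficient of $\hat G(\eta)^2/2$ is at most
\[
X-\frac1\varepsilon+\frac12\sum_{k:\,x_k\le X}\sqrt{x_k}\le X-\frac1\varepsilon+2\sqrt X\le(1+\varepsilon)X .
\]
The remaining terms sum to at most
\[
5\sum_{k:\,x_k\le X}x_k^{3/2}E_k^2\le\frac{40}\varepsilon\sum_{k:\,x_k\le X}\sqrt{t_k}\,\big(\zeta_k^2+2\log_+(1/t_k)\big).
\]
For $t_k>1$ we use $\sqrt{t_k}\,\zeta_k^2\le t_k+\zeta_k^6/\sqrt{t_k}$, which follows by comparing $\zeta_k^2$ with $\sqrt{t_k}$. Since $\sum_{k:\,x_k\le X}t_k\le2\varepsilon^2X$, we obtain \eqref{eq:credit} with
\[
R=\frac{40}\varepsilon\Big(\sum_{k:\,t_k\le1}\sqrt{t_k}\,\big(\zeta_k^2+2\log(1/t_k)\big)+\sum_{k:\,t_k>1}\frac{\zeta_k^6}{\sqrt{t_k}}\Big).
\]
The sequence $(t_k)$ is geometric with ratio $2$, so $\E[R]\lesssim1/\varepsilon$.
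\end{proof}

From now on, $\varepsilon$ has the value given in Algorithm~\ref{alg}. Then
\begin{equation}\label{eq:eps}
\Gamma=\max\{200M,\sqrt{ML}\},\qquad\varepsilon L\le\Gamma,\qquad S\le L+2,\qquad\varepsilon S\le2\Gamma .
\end{equation}
We write $R_a=\sum_mR_{a,m}$, so that $\E[R_a]\lesssim\Gamma$.

\begin{lemma}\label{lem:deficit}
For every arm $a$, we have $d_a\le S+34\Gamma$ and $d_a\le\sum_sy_a^s+R_i+R_a+O(\Gamma)$.
\end{lemma}

\begin{proof}
We have $\sum_mX_{a,m}\le\Gamma+16S$. By \eqref{eq:eps},
\[
\varepsilon\sum_mX_{a,m}\le33\Gamma,\qquad\sum_m\sqrt{X_{a,m}}\le\frac12\sum_m\Big(\frac1\varepsilon+\varepsilon X_{a,m}\Big)\le17\Gamma .
\]
Let $\hat I_a=\frac12\sum_mX_{a,m}\hat G_{a,m}^2$. Then $Y_a\ge\hat I_a/(1+\varepsilon)-17\Gamma$, which gives the first bound.

Let $a\ne i$ and $\eta\ge\hat\eta$. Sum the corresponding constraint of \eqref{eq:lp} over the rounds and apply \eqref{eq:credit}. This gives
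\[
(1+\varepsilon)\big(\hat I_i(\eta)+\hat I_a(\eta)\big)\ge S-Q,\qquad Q\coloneqq\sum_sy^s_a+R_i+R_a+5280\,\Gamma .
\]
Therefore
\[
Y_i(\eta)+Y_a(\eta)\ge\frac{S-Q}{(1+\varepsilon)^2}-34\Gamma\ge S-2\varepsilon S-Q-34\Gamma,
\]
and $d_a\le Q+38\Gamma$. For $a=i$, argue in the same way from the constraint $\tilde I_i(\bm z,\hat\eta)+y_i\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lar}}

\begin{proof}
Correctness is Proposition~\ref{prop:correct}. Let $\ell_0=\ell(H_0)$ and $\bar L=L+\Gamma+\ell_0$. By \eqref{eq:H0}, \eqref{eq:gamma} and \eqref{eq:eps},
\[
\ell_0\lesssim\ell(\chi C^*),\qquad\log J\lesssim\Gamma+\ell_0,\qquad\varepsilon\bar L\lesssim\Gamma+\ell_0 .
\]
It suffices to prove that $\E[c_\tau]\le C^*L+O(\chi C^*(\Gamma+\ell_0))$.

\emph{Step 1: a crude bound.} By Lemmas~\ref{lem:sweep} and~\ref{lem:locate}, Lines 1 and 2 have expected cost $O(H_0(\Gamma+\ell_0))$. We have $\sum_ah_a\le17B$. In Line 3, the pair $(a,m)$ costs at most $h_aX_{a,m}+\lambda_m\le h_a(X_{a,m}+1/\varepsilon)$. Line 3 therefore costs at most
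\begin{equation}\label{eq:line3}
34B\Gamma+\sum_s\sum_ah_a\sum_mz^s_{a,m}\lesssim B\bar L .
\end{equation}
Because of the call $\Locate(\delta/2)$, the conditional expected cost of Line 4 is always $O(H_0\bar L)$. Thus $\E[c_\tau]\lesssim H_0\bar L$.

If $\varepsilon D^2>1/8$, then \eqref{eq:H0} gives $H_0\bar L\lesssim D^2C^*\varepsilon\bar L\lesssim\chi C^*(\Gamma+\ell_0)$, and we are done. We now assume $\varepsilon D^2\le1/8$, so that $H_0\le5C^*$.

\emph{Step 2: the good event.} Let $\cU$ and $W$ refer to the sweep of Line 2, and define
\[
\cG_1=\{i=\star,\ B\ge5C^*\},\qquad\cG=\cG_1\cap\{\hat\eta\le\eta_0,\ W<B\}.
\]
By Lemma~\ref{lem:locate}(c), $\Prob(\cG_1^c)\le\varepsilon^2$. By Lemma~\ref{lem:sweep}, on $\cG_1$ the probability of $\cG^c$ given Line 1 is at most $518\varepsilon$. The Cauchy--Schwarz inequality then gives
\[
\E[(B+H_0)\bm 1_{\cG^c}]\le\varepsilon\sqrt{\E[(B+H_0)^2]}+518\,\varepsilon\,\E[B+H_0]\lesssim\varepsilon C^* .
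\]
By Step 1, the contribution of Lines 3 and 4 on $\cG^c$ is $O(C^*\varepsilon\bar L)$. In Steps 3 and 4, we condition on an outcome of Lines 1 and 2 that lies in $\cG$.

\emph{Step 3: the value of the program.} Set $z^*_{a,m}=n^*_{a,m}/v_{a,m}$ for all $a\notin\cU$, including $\star$. Set $z^*_{a,m}=0$ for $a\in\cU$. For $a\notin\cU\cup\{\star\}$,
\[
p_a\le q^-_a(\eta_0)\le H_a^-(\hat\eta)\le16h_a,
\]
and also $p_\star\le h_\star$. By Lemma~\ref{lem:pivot}, $\sum_mz^*_{a,m}\le16$. Moreover, $z^*_{a,m}>0$ implies $\varepsilon\lambda_m\le\varepsilon D^2p_a/2\le h_a$, that is, $m\in\cS_a$.

Let $\omega_a=(\frac12\sum_mz^*_{a,m}Z_{a,m}^2)^{1/2}$. By Lemma~\ref{lem:ledger}, $\E[\omega_a]\lesssim\varepsilon$. Fix a round, an arm $a\notin\cU\cup\{\star\}$ and any $\eta$. By \eqref{eq:opt} and the triangle inequality,
\[
1\le\big(I^+_\star(\bm n^*,\eta)+I^-_a(\bm n^*,\eta)\big)^{1/2}\le\big(\tilde I_\star(\bm z^*,\eta)+\tilde I_a(\bm z^*,\eta)\big)^{1/2}+\omega_\star+\omega_a .
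\]
Since $\hat\eta\le\eta_0$, Lemma~\ref{lem:pivot}(i) gives $I^+_\star(\bm n^*,\hat\eta)\ge1$. In the same way, $1\le\tilde I_\star(\bm z^*,\hat\eta)^{1/2}+\omega_\star$.

Set $y_a^*=\min\{1,2(\omega_\star+\omega_a)\}$ for $a\notin\cU$, and $y^*_a=1$ for $a\in\cU$. Since $(1-u)_+^2\ge1-2u$, the point $(\bm z^*,\bm y^*)$ is feasible in every round. We have $\sum_ah_a\sum_mz^*_{a,m}\le C^*$ and $\sum_{a\in\cU}h_a\le W$. The value $\mathrm{val}_s$ of \eqref{eq:lp} in round $s$ thus satisfies
\begin{equation}\label{eq:val}
\E[\mathrm{val}_s]\le C^*+O(W+\varepsilon B).
\end{equation}

\emph{Step 4: the cost of repair.} Condition also on Line 3. Every $a\notin\cU$ has $H_a^{o_a}(\hat\eta)\le16h_a$. For $a=\star$, this follows from $H_\star^+(\hat\eta)\le H_0\le B$. By (T), call $j$ for such an arm is reached with probability at most $\varepsilon^j$. Its expected repair cost is at most
\[
\sum_{j\ge0}\varepsilon^jc_02^{j+4}h_a\big(\Gamma+d_a+2\log(j+2)\big)\le32c_0h_ad_a+O(h_a\Gamma).
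\]

For $a\in\cU$, let $j_0$ be the first $j$ with $2^{j+4}h_a\ge H_a^-(\hat\eta)$. Then $2^{j_0+4}h_a\le2H_a^-(\hat\eta)$. Since $H_a^-(\hat\eta)\le W<B$ and $h_a\ge B/K$, we have $j_0\le J$. Call $j_0+j$ is reached with probability at most $\varepsilon^j$. By the first bound of Lemma~\ref{lem:deficit}, the expected repair cost of $a$ is
\[
O\big(H_a^-(\hat\eta)(\Gamma+d_a+\log J)\big)=O\big(H_a^-(\hat\eta)\bar L\big).
\]

Line 4 costs at most twice as much as $\Repair$. By the second bound of Lemma~\ref{lem:deficit}, its conditional expected cost is at most
\[
64c_0\sum_s\sum_ah_ay^s_a+O\Big(\sum_ah_a(R_\star+R_a)+B\Gamma+W\bar L\Big).
\]
The first term and the triple sum in \eqref{eq:line3} add up to exactly $\sum_s\mathrm{val}_s$. Now average over Line 3, and use \eqref{eq:val}, \eqref{eq:eps} and $\E[R_a]\lesssim\Gamma$. The expected cost of Lines 3 and 4 is at most
\[
SC^*+O(B\Gamma+W\bar L).
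\]

\emph{Step 5: conclusion.} We have $\E[B]\lesssim C^*$. By Lemma~\ref{lem:sweep}(a), $\E[W\bm 1_{\cG}]\le512\,\varepsilon\,\E[B]$. Adding all the contributions gives
\[
\E[c_\tau]\le(L+2)C^*+O\big(C^*(\Gamma+\ell_0+\varepsilon\bar L)\big)\le C^*L+O\big(C^*(\Gamma+\ell_0)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Write $\ell=\ell(\chi C^*)$, $\Psi=\Psi(\delta,\chi C^*)$ and $\rho=\rho_{w_0+1}$. The terms $w=w_0$ and $w=w_0+1$ in \eqref{eq:psi}, together with the definition of $w_0$, give
\begin{equation}\label{eq:w0}
\sqrt{w_0L}+w_0\le\Psi,\qquad(\rho-1)L\le\Psi .
\end{equation}
The first inequality is trivial if $w_0=0$, and the second is trivial if $w_0=M-1$.

\emph{Case $\rho\le2$.} Move the weight that $\bm n^*$ puts on the discarded fidelities to fidelity $M$. This preserves feasibility, because $g^o_{a,m}\le g^o_{a,M}$. The reduced problem therefore has a constant at most $\rho C^*$. By Theorem~\ref{th:lar}, the algorithm is $\delta$-correct and
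\[
\E[c_\tau]\le\rho C^*\Big(L+O\big(\chi(\sqrt{(w_0+1)L}+w_0+1+\ell)\big)\Big).
\]
By \eqref{eq:w0} and $\sqrt L+\ell\le\Psi$, this is at most $C^*(L+O(\chi\Psi))$.

\emph{Case $\rho>2$.} Here $L\le\Psi$ by \eqref{eq:w0}. We first check the properties of the split probe. Since $\varepsilon$ is a constant, it costs $O(h\Phi(\gamma+1))$. It satisfies (V$'$), because $2e^{-\gamma-1}\le e^{-\gamma}$. For (T), suppose that fidelity $m$ witnesses $H_a^o(\eta)\le h$.
\begin{itemize}
\item If $m\le w$, property (T) applies to the first call.
\item If $m>w$, then $h\ge\varepsilon\lambda_{w+1}$, so the second call is made. The price of fidelity $M$ at $\eta$ is at most $(\lambda_M/\lambda_m)h\le\rho_{w+1}h$, so (T) applies to that call.
\end{itemize}

Lemma~\ref{lem:locate}(a) and the bound $8^{-j}$ on the probability of reaching stage $k_0+j$ use only (V$'$) and (T). They remain valid, so the algorithm is $\delta$-correct. Stage $k$ now costs $O(B_k\Phi(\gamma_k+1))$. The function $\Phi$ is non-decreasing, and $\Phi(t\gamma)\le t\Phi(\gamma)$ for $t\ge1$. By \eqref{eq:H0} and \eqref{eq:gamma},
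\[
\E[c_\tau]\lesssim H_0\,\Phi(L+\ell)\lesssim\chi C^*\,\Phi(L+\ell).
\]

Let $w$ be the largest index in $[M-1]$ with $w\le(\rho_w-1)(L+\ell)$, or $0$ if there is none. The terms $w$ and $w+1$ in \eqref{eq:psi} give $w\le\Psi$ and $(\rho_{w+1}-1)(L+\ell)\le\Psi$. Hence
\[
\Phi(L+\ell)\le w+\rho_{w+1}(L+\ell)\le2\Psi+L+\ell\le4\Psi,
\]
and so $\E[c_\tau]\lesssim\chi C^*\Psi$.
\end{proof}

\end{document}
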